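# The price of adaptation in testing independence in high dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tests of mutual independence that combine $L_2$-type and $L_\infty$-type statistics are meant to adapt to an unknown pattern of dependence. In this paper, we determine how far such adaptation is possible when the dimension $d$ is large. The alternatives are all Gaussian copulas whose correlation matrix has smallest eigenvalue bounded away from zero. At each alternative, we compare the sample size needed by a test with that of an oracle who knows the correlation matrix up to relabelling and sign changes, and who is charged at least $\ln^2 d$ observations. We prove that the smallest possible worst-case ratio is of exact order $d^{1/3}(\ln d)^{-2/3}$. It is attained by a distribution-free test based on Kendall's tau, which searches over subsets of variables. The max-sum test based on Kendall's tau has ratio of exact order $(d/\ln d)^{1/2}$, and no monotone symmetric function of the absolute pairwise taus improves this order. Under the planted clique hypothesis, no polynomial-time test improves the exponent $1/2$.

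**KEYWORDS** Adaptive test; complete independence; high dimensions; Kendall's tau; oracle inequality

**MATHEMATICS SUBJECT CLASSIFICATIONS** 62G10; 62C20; 62H15

## 1. Introduction

Many multivariate procedures begin by asking whether the observed variables are related at all. Let $\boldsymbol X=(X_1,\ldots,X_d)^\top$ have continuous margins. From $n$ independent observations, where $d$ may be much larger than $n$, we wish to test
$$H_0: X_1,\ldots,X_d\quad\text{are mutually independent.}$$

Most tests aggregate pairwise correlations. The $L_2$-type statistics add their squares and are designed for dense alternatives (Schott 2005; Leung and Drton 2018; Mao 2018). For normal data, Cai and Ma (2013) obtained the minimax separation rate in the Frobenius norm. The $L_\infty$-type statistics take the largest correlation and are designed for sparse alternatives (Cai and Jiang 2011). Their rank versions are rate-optimal in the maximum norm (Han, Chen, and Liu 2017; Drton, Han, and Shi 2020).

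Since the type of the alternative is unknown, the two statistics are often combined (Li and Xue 2015; He, Xu, Wu, and Pan 2021). Shi, Jiang, Du, and Miao (2024) proposed such a max-sum test based on Kendall's tau, for data that may be sparse, dense or in between. Wang, Liu, Feng, and Ma (2024) treated three classes of rank correlations. Intermediate sparsity has been addressed by higher criticism (Donoho and Jin 2015), by $L$-statistics (Zhao and Ma 2026) and by $L_q$ norms (Zhao, Wang, and Feng 2026; see also Shi 2026). This theory shows how to calibrate a combined test, which then inherits the power of its components. It leaves open how much the test loses against the best test for the alternative at hand, and whether that loss can be avoided.

We answer both questions for Gaussian copulas with smallest eigenvalue bounded away from zero. The benchmark is an oracle who knows the correlation matrix up to the labels and signs of the variables. The loss is the worst-case ratio of sample sizes, defined in (2) below. No sparsity, upper bound on the spectrum, or relation between $n$ and $d$ is assumed. For large $d$, we obtain three results.

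1. The smallest possible loss is of order $d^{1/3}(\ln d)^{-2/3}$. Thus no test is fully adaptive, even up to logarithms. A distribution-free scan test based on Kendall's tau attains this order.
2. The max-sum test has loss of order $(d/\ln d)^{1/2}$. Adding power sums, sums of the largest entries or higher criticism of the absolute taus cannot improve this order.
3. Under the planted clique hypothesis, every polynomial-time test has loss at least $d^{1/2-o(1)}$. In this sense the max-sum test is optimal among feasible tests.

Comparison with an oracle who knows the alternative up to relabelling comes from the testing of discrete distributions. Acharya et al. (2012) found a polynomial loss for two-sample testing, and Blanc, Canonne, and Waingarten (2025) obtained a polylogarithmic loss for uniformity testing. The closest work on the oracle's own problem is that of Elimelech and Huleihel (2025), who studied the detection of an arbitrary known subgraph planted in a random graph; see also Yu, Zadik, and Zhang (2024). Our statistic parallels their count, degree and scan tests. The change from scanning to summing near size $d^{2/3}$ also occurs in community detection (Arias-Castro and Verzelen 2014).

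In those graph models the edges are observed with independent noise. Sample correlations are strongly dependent when $d>n$, and the second moment of the likelihood ratio can be infinite. Our main technical contribution is a lower bound for the oracle that nevertheless holds at every matrix in our class.

Section 2 recalls the max-sum test and defines the loss. Section 3 gives the proposed test and proves its optimality. Section 4 treats max-sum and polynomial-time tests, and Section 5 concludes. The Appendixes contain the proofs.

## 2. Preliminary: the max-sum test and the oracle sample size

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and fix $\kappa\in(0,1/2]$. The positive constants $c$ and $C$ depend only on $(\alpha,\beta,\kappa)$ and may change from line to line. All bounds are for $d\ge d_0(\alpha,\beta,\kappa)$, and $o(1)$ refers to $d\to\infty$. We write $L=\ln d$ and $[d]=\{1,\ldots,d\}$.

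For observations $\boldsymbol x_i=(x_{1i},\ldots,x_{di})^\top$, Kendall's tau is
$$\tau_{k\ell}=\binom n2^{-1}\sum_{i<j}\operatorname{sign}(x_{ki}-x_{kj})\operatorname{sign}(x_{\ell i}-x_{\ell j}).$$
Let $\omega_1\asymp n^{-1}$ be the null mean of $\tau_{k\ell}^2$, and let $\omega_2\le Cd^2/n^2$ be the null variance of $\sum_{\ell<k}\tau_{k\ell}^2$ (Mao 2018). The statistics combined by Shi et al. (2024) are
$$S_\tau=\omega_2^{-1/2}\sum_{\ell<k}(\tau_{k\ell}^2-\omega_1),\qquad M_\tau=\omega_1^{-1}\max_{\ell<k}\tau_{k\ell}^2-4L+\ln L.\tag{1}$$
The max-sum test $\phi^{MS}$ rejects when either statistic exceeds its exact null $(1-\alpha/2)$-quantile.

The vector $\boldsymbol X$ has a Gaussian copula with correlation matrix $\Sigma=(\rho_{k\ell})$ if its coordinates are strictly increasing functions of the respective coordinates of an $N_d(0,\Sigma)$ vector. Let $\mathcal C$ be the set of correlation matrices $\Sigma\ne I_d$ with $\lambda_{\min}(\Sigma)\ge\kappa$. Put $A=\Sigma-I_d$ and
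$$F(U)=\sum_{k,\ell\in U}A_{k\ell}^2,\qquad F=F([d]),\qquad r_k=\sum_\ell A_{k\ell}^2,\qquad \rho_{\max}=\max_{k,\ell}|A_{k\ell}|.$$

A *test* is a sequence $\phi=(\phi_n)$ of possibly randomised rules, each of level $\alpha$ under $H_0$. Let $n(\phi,\Sigma)$ be the smallest $n_0$ such that $\phi_n$ has power at least $1-\beta$ at the copula $\Sigma$, for all $n\ge n_0$ and all margins.

Let $\mathcal G$ be the group of signed permutation matrices, and write $A^g=gAg^\top$. The *oracle sample size* $n^*(\Sigma)$ is the smallest $n$ at which some rule has level $\alpha$ under $N_d(0,I_d)$ and power at least $1-\beta$ against every $N_d(0,I_d+A^g)$, $g\in\mathcal G$. The rule may depend on $\Sigma$, and it sees the latent normal data. Any test that is unchanged by permuting or negating variables needs at least $n^*(\Sigma)$ observations, even if it was designed for $\Sigma$. We define the loss of a test by
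$$\mathcal R(\phi)=\sup_{\Sigma\in\mathcal C}\frac{n(\phi,\Sigma)}{\max\{n^*(\Sigma),L^2\}}.\tag{2}$$

**Remark 2.1:** Removing the floor $L^2$ changes (2) by a factor of at most $L^2$, so it does not affect the exponents of $d$. The eigenvalue condition keeps $\Sigma$ away from singular matrices, for which $n^*(\Sigma)=1$.

The following standard scan bound shows what the oracle can achieve.

**Lemma 2.1:** *If $A$ is supported on $s$ variables and $0<F\le1/4$, then $n^*(\Sigma)\le CsL/F$.*

## 3. The proposed test method

Let $m=\lfloor n/4\rfloor$. Compute Kendall's taus $\tau'_{k\ell}$ from the first $2m$ observations and $\tau''_{k\ell}$ from the next $2m$. Define
$$Q(U)=\sum_{k\neq\ell\in U}\tau'_{k\ell}\tau''_{k\ell},\qquad Q_k=\sum_{\ell\ne k}\tau'_{k\ell}\tau''_{k\ell}.$$
With $s_0=d^{2/3}L^{-1/3}$ and $b_s=s^{3/2}L^{1/2}+sL$, the proposed statistic is
$$B_\tau=m\max\left\{\frac{Q([d])}{d},\ \max_k\frac{Q_k}{\sqrt{dL}},\ \max_{2\le|U|\le s_0}\frac{Q(U)}{b_{|U|}}\right\}.\tag{3}$$
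Its null distribution depends only on $(n,d)$. The test $\phi^B$ rejects when $n\geq4$ and $B_\tau$ exceeds its null $(1-\alpha)$-quantile, so it has level $\alpha$ in every sample. Set
$$N_1=\min\left\{\frac dF,\ \frac{\sqrt{dL}}{\max_kr_k},\ \min_{2\le|U|\le s_0}\frac{b_{|U|}}{F(U)}\right\},\qquad N_2=\min\left\{\frac dF,\ \frac L{\rho_{\max}^2}\right\},$$
$$R_1=d^{1/3}L^{-2/3},\qquad R_2=(d/L)^{1/2}.$$

**Theorem 3.1:** *For every correlation matrix $\Sigma\neq I_d$, we have $n(\phi^B,\Sigma)\le C\max\{N_1,R_1L^2\}$.*

To compare this bound with the oracle, we need three lemmas. Let $P_A$ be the law of $n$ observations from $N_d(0,I_d+A)$. Write $\Lambda_A=dP_A/dP_0$, and let $\mathrm E_0$ denote expectation under $P_0$. Define the weights
$$w_{k\ell}=200nA_{k\ell}^2,\qquad w_k=200nr_k,\qquad w(U)=200nF(U).$$
We use the following conditions, in which $c_0$ is a small constant.

- (C1) $w([d])\le d^{7/10}$.
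- (C2) $\max_{k,\ell}w_{k\ell}\le d^{-1/10}$.
- (C3) $w(U)\le c_0|U|L$ for all $U\subset[d]$.
- (C4) $\sum_{k:\,w_k>d^{1/5}}w_k\le c_0\sqrt{dL}$.

The first lemma controls the overlap between a matrix and a randomly relabelled copy.

**Lemma 3.1:** *Let $\delta>0$ and let $g$ be uniform on $\mathcal G$. If $c_0$ is small and $d$ is large, depending only on $\delta$, then (C1)–(C4) imply*
$$\mathrm E\exp\{100n\operatorname{tr}(AA^g)\}\le1+\delta.$$

The second turns an overlap bound into a restricted second moment bound. It holds for any finitely supported prior. For rank-one spikes, a related series comparison was used by Bandeira, Kunisky, and Wein (2020).

**Lemma 3.2:** *Let $A,A'$ be i.i.d. random symmetric matrices taking finitely many values, with $I_d+A$ positive definite. Suppose that $\mathrm E\exp\{100n\operatorname{tr}(AA')\}\le1+\delta\le2$. Let $\mathcal E$ be the event that $|\operatorname{tr}\{(AA')^j\}|\le4^{-j}$ for all $j\ge1$. Then*
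$$\mathrm E\{1_{\mathcal E}\,\mathrm E_0(\Lambda_A\Lambda_{A'})\}\le\big(\sqrt{1+\delta}+2^{-3n/4}\big)^2,\qquad \Pr(\mathcal E^c)\le2(d+2n)e^{-2n}.$$

Outside $\mathcal E$ the second moment may be infinite. The third lemma supplies a truncation that deals with this event. For fixed $A$, let $\bar P$ be the average of $P_{A^g}$ over $\mathcal G$.

**Lemma 3.3:** *Let $\Sigma\in\mathcal C$ and $n\ge L^2$. Assume (C1) and (C3), with $c_0$ fixed and small depending on $\kappa$. The following hold uniformly in $\Sigma$ and $n$.*

1. *If $n\le d^{1/4}$, then $\mathrm{KL}(\bar P\,\|\,P_0)=o(1)$.*
2. *If $n>d^{1/4}$, there is a random pair $(g,G)$, with $g$ uniform on $\mathcal G$ and $G$ a set of samples, such that $\mathrm EP_{A^g}(G)=1-o(1)$ and, for an independent copy $(g',G')$,*
$$\mathrm E\big[\{\mathrm E_0(\Lambda_{A^g}1_G\,\Lambda_{A^{g'}}1_{G'})\}^2\big]\le e^{n/2}.$$

These lemmas give a lower bound for the oracle at each alternative.

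**Theorem 3.2:** *For every $\Sigma\in\mathcal C$,*
$$\max\{n^*(\Sigma),L^2\}\ge c\max\{N_1/R_1,\ N_2/R_2\}.$$

We can now state the main result.

**Theorem 3.3:** *With the infimum taken over all tests,*
$$c\,\frac{d^{1/3}}{(\ln d)^{2/3}}\le\inf_\phi\mathcal R(\phi)\le\mathcal R(\phi^B)\le C\,\frac{d^{1/3}}{(\ln d)^{2/3}}.$$
*Moreover, for every test $\phi$ and every $f\in(0,1/4]$, there is $\Sigma\in\mathcal C$ with $F=f$ such that*
$$n(\phi,\Sigma)\ge cd/f\qquad\text{and}\qquad n^*(\Sigma)\le C(d\ln d)^{2/3}/f.\tag{4}$$

**Remark 3.1:** The hard alternatives are blocks of about $s_0$ variables whose correlations have equal size and random signs. The oracle knows the sign pattern and only has to locate it. A test that does not know the pattern gains no more than a constant factor over summing all pairs. The case $f=1/4$ shows that the loss already occurs when the oracle needs far fewer than $d$ observations. The lower bound uses standard normal margins, so neither the use of ranks nor ignorance of the margins affects the optimal order.

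## 4. Power performance of max-sum and polynomial-time tests

Call a test *pattern-blind* if each $\phi_n$ is a nondecreasing symmetric function of the $\binom d2$ numbers $|\tau_{k\ell}|$. Such a test does not use the information of which pairs share a variable. The class contains $\phi^{MS}$. It also contains the tests based on power sums, sums of the largest entries and higher criticism of the $|\tau_{k\ell}|$, together with their minimum-$p$, Fisher and Cauchy combinations, when calibrated at level $\alpha$.

**Theorem 4.1:** *We have $\mathcal R(\phi^{MS})\le C(d/\ln d)^{1/2}$. Every pattern-blind test $\phi$ satisfies $\mathcal R(\phi)\ge c(d/\ln d)^{1/2}$.*

**Remark 4.1:** The lower bound uses local alternatives in which one variable is weakly correlated with all the others. The sample size bound behind the upper bound also holds with the fixed asymptotic critical values of Shi et al. (2024), by the same proof.

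The last term of (3) requires a search over subsets. To show that a polynomial improvement on the max-sum test must be expensive, we use a standard hypothesis from average-case complexity.

**Planted clique hypothesis:** For each $\delta\in(0,1/2)$, consider the random graph on $2d$ vertices with edge probability $1/2$, with and without a clique planted on $\lceil d^{1/2-\delta}\rceil$ random vertices. For every randomised polynomial-time algorithm, the two acceptance probabilities differ by $o(1)$.

Here real arithmetic and normal sampling have unit cost.

**Theorem 4.2:** *Assume the planted clique hypothesis. Let $\phi$ be computable in time polynomial in $n$ and $d$. Then, for every $\epsilon>0$, we have $\mathcal R(\phi)\ge d^{1/2-\epsilon}$ for all sufficiently large $d$.*

Planted clique lower bounds for sparse principal components go back to Berthet and Rigollet (2013). The reduction used here consists of known steps (Ma and Wu 2015; Brennan, Bresler, and Huleihel 2018; Brennan and Bresler 2019). The new point is that, by Theorem 4.1, the max-sum test matches the resulting exponent over all of $\mathcal C$.

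## 5. Conclusion

We have determined the price of not knowing the dependence pattern, for Gaussian copulas with smallest eigenvalue bounded away from zero. Measured by (2), it is of order $d^{1/3}(\ln d)^{-2/3}$, and a test based on Kendall's tau attains it. The max-sum test pays $(d/\ln d)^{1/2}$. This is the best order for pattern-blind tests and, under the planted clique hypothesis, the best exponent for polynomial-time tests. These results concern the worst case for large $d$, and we have not optimised the constants. They do not exclude gains from other statistics at particular alternatives.

## Appendix 1.

We first state the standard facts used below. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. For a matrix, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms. A loopless multigraph $H$ is identified with its edge multiplicities $(H_e)$, and we write $a^H=\prod_ea_e^{H_e}$ and $H!=\prod_eH_e!$.

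**Lemma A.1 (Hoeffding 1963; Kruskal 1958):** *The Kendall matrix of $2m$ observations is the average, over all orderings of the sample, of $m^{-1}\sum_{a\le m}\sigma_a\sigma_a^\top$, where $\sigma_a=\operatorname{sign}(\boldsymbol x_{2a}-\boldsymbol x_{2a-1})$. For $n$ observations,*
$$\Pr(|\tau_{k\ell}-\mathrm E\tau_{k\ell}|>x)\le2\exp(-\lfloor n/2\rfloor x^2/2).$$
*Under a Gaussian copula, $\mathrm E\tau_{k\ell}=(2/\pi)\arcsin\rho_{k\ell}$.*

**Lemma A.2 (Gaussian concentration and Bernstein's inequality; see Vershynin 2018):** *Let $q\ge2$. If $G$ is a standard normal matrix with $p$ rows and $M$ is fixed, then*
$$\big\|\|GM\|_{\rm F}\big\|_q\le\sqrt p\,\|M\|_{\rm F}+C\sqrt q\,\|M\|_{\rm op},$$
$$\big\|\|GM\|_{\rm op}\big\|_q\le C\big(\sqrt p+\sqrt{\operatorname{rank}M}+\sqrt q\big)\|M\|_{\rm op}.$$
*If the $\xi_i$ are independent and centred, with subexponential norms bounded by an absolute constant, then $\|\sum a_i\xi_i\|_q\le C(\sqrt q\,|a|_2+q|a|_\infty)$.*

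**Lemma A.3 (Kibble–Slepian formula; Slepian 1972):** *Let $Z\sim N(0,I+A)$, where $A$ has zero diagonal and $\|A\|_{\rm op}<1$. Let $|f|\le1$, and put $h_j=\mathrm E\{f(Z_1)\mathrm{He}_j(Z_1)\}$, where $\mathrm{He}_j$ is the monic Hermite polynomial. Then $|h_j|\le\sqrt{j!}$ and*
$$\mathrm E\prod_kf(Z_k)=\sum_H\frac{A^H}{H!}\prod_kh_{\deg_H(k)}.$$

## Appendix 2.

This appendix proves the results in the order in which they were stated.

**Proof of Lemma 2.1:** There are at most $(2d)^s$ distinct matrices $A^g$. Reject when $\max_g\sum_i\boldsymbol x_i^\top A^g\boldsymbol x_i$ is large. We have $\operatorname{tr}A=0$ and $\|A\|_{\rm op}\le1/2$. Hence Lemma A.2 and a union bound show that the threshold $C(\sqrt{nFq}+q)$, with $q=s\ln(2d)+\ln(1/\alpha)$, has level $\alpha$. Under $P_{A^g}$, the term indexed by $g$ has mean $nF$ and variance $2n\operatorname{tr}\{(A\Sigma)^2\}\le5nF$. Chebyshev's inequality gives power $1-\beta$ once $nF\ge CsL$. ■

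**Proof of Theorem 3.1:** Let $n\ge C_1\max\{N_1,R_1L^2\}$, with $C_1$ large.

*Step 1: the critical value is bounded by a constant not depending on $C_1$.* The statistics $Q(U)$ and $Q_k$ are bilinear in $(\tau',\tau'')$. By Lemma A.1 and convexity, their $L^q$ norms can only increase if $\tau'$ and $\tau''$ are replaced by $m^{-1}\sum\sigma_a\sigma_a^\top$ and $m^{-1}\sum\sigma'_b\sigma_b'^\top$. Under $H_0$, all coordinates of these vectors are independent random signs.

Orthogonality gives $\|mQ([d])\|_2\le2d$. After the replacement, $mQ_k$ is a sum of $d-1$ independent centred subexponential variables. Thus $\|mQ_k\|_{2L}\le C\sqrt{dL}$, and $\max_kmQ_k\le C\sqrt{dL}$ with probability $1-o(1)$.

Now let $|U|=s$ and let $q\ge s$ be even. Averaging over random partitions $U=U'\cup U''$ gives
$$\|m^2Q(U)\|_q\le4\max_{U',U''}\Big\|\sum_{a,b}\sum_{k\in U',\,\ell\in U''}\sigma_{ak}\sigma_{a\ell}\sigma'_{bk}\sigma'_{b\ell}\Big\|_q.$$
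Expanding the $q$th power shows that the norm does not decrease if the signs are replaced by standard normal variables. The sum then becomes $\langle G_4,G_3G_1^\top G_2\rangle$. Here the $G_i$ are independent standard normal matrices with $m$ rows and at most $s$ columns.

Put $y=\sqrt m+\sqrt q$. Successive conditional applications of Lemma A.2 bound the $L^q$ norms as follows, up to constants.

| Matrix | Frobenius norm | Operator norm |
|---|---|---|
| $G_2$ | $\sqrt{ms}+\sqrt q$ | $y$ |
| $G_1^\top G_2$ | $s\sqrt m+\sqrt q\,y$ | $\sqrt q\,y$ |
| $G_3G_1^\top G_2$ | $sm+\sqrt q\,y^2$ | not needed |

Integrating over $G_4$ contributes a factor $C\sqrt q$. Therefore
$$\|mQ(U)\|_q\le C(s\sqrt q+q+q^2/m).$$
Take $q=2\lceil sL\rceil$. For $s\le s_0$ we have $m\ge R_1L^2\ge s^{1/2}L^{3/2}$, so the bound is at most $Cb_s$. Hence $\Pr\{mQ(U)>Cb_s\}\le d^{-2s}$. A union bound over $U$ completes this step.

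*Step 2: power.* If $\rho_{\max}>1/6$, Lemma A.1 gives $Q(U)\ge c$ with probability at least $1-\beta$ for the most correlated pair $U$. Then $B_\tau\ge cm/L$ and the test rejects. So assume $\rho_{\max}\le1/6$.

Let $Q$ be $Q(U)$ or $Q_k$, and let $f$ be $F(U)$ or $r_k$ accordingly. By Lemma A.1, $(4/\pi^2)f\le\mathrm EQ\le f$. Write $\sigma=\operatorname{sign}(Z)$ with $Z\sim N_d(0,\Sigma)$. Let $\Gamma$ be the matrix with entries $\mathrm E(\sigma_k\sigma_\ell\sigma_{k'}\sigma_{\ell'})$, indexed by the pairs that occur in $Q$. By Lemma A.1, the covariance matrix of the corresponding entries of $\tau'$ is at most $\Gamma/m$ in the semidefinite order. Since $\tau''$ is an independent copy of $\tau'$,
$$\operatorname{Var}Q\le2f\|\Gamma\|_{\rm F}/m+\|\Gamma\|_{\rm F}^2/m^2.\tag{A1}$$
For $Q_k$ we have $\|\Gamma\|_{\rm F}^2\le d+F$. For $Q(U)$ we claim that
$$\|\Gamma\|_{\rm F}\le C\{|U|+F(U)\}.\tag{A2}$$

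Quadruples with a repeated index contribute at most $6|U|\{|U|+F(U)\}$ to $\|\Gamma\|_{\rm F}^2$. For four distinct indices, apply Lemma A.3 to the sign function, for which $h_0=0$. Since $\deg_H(k)!\le3^{\deg_H(k)}\prod_{e\ni k}H_e!$, the term indexed by $H$ is at most $\prod_e(3|\rho_e|)^{H_e}$ in absolute value. A multigraph on four vertices with no isolated vertex contains a perfect matching or a star with three edges. Summing geometric series therefore bounds the fourth moment by $C\sum|A^H|$, where the sum is over these matchings and stars.

Distinct quadruples thus contribute at most $C\{F(U)^2+\sum_{k\in U}r_k(U)^3\}$, where $r_k(U)=\sum_{\ell\in U}A_{k\ell}^2$. Finally,
$$1+r_k(U)=(\Sigma_U^2)_{kk}\le\lambda_{\max}(\Sigma_U)\le1+F(U)^{1/2}.$$
So $\sum_k r_k(U)^3\le F(U)^2$, which proves (A2).

If $F>d$, choose $Q=Q([d])$. Otherwise choose the statistic that attains the minimum in $N_1$. Let $b$ be its denominator in (3). In both cases $b/f\le\max(N_1,1)$ and $\|\Gamma\|_{\rm F}\le C(b+f)$. By (A1), $Q\ge\mathrm EQ/2$ with probability at least $1-\beta$ when $C_1$ is large. On this event $B_\tau\ge cC_1$, which exceeds the critical value. ■

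**Proof of Lemma 3.1:** *Step 1: expansion.* Put $a=\sqrt{200n}\,A$, and let $\Phi(a)=(a^H/\sqrt{H!})_H$, indexed by the multigraphs on $[d]$. Then
$$\exp\{100n\operatorname{tr}(AA^g)\}=\langle\Phi(a),\Phi(a^g)\rangle.$$
The group $\mathcal G$ acts orthogonally on these vectors. If $\Pi$ is the projection given by averaging over $\mathcal G$, the required expectation is $\|\Pi\Phi(a)\|^2$.

Averaging over signs removes every $H$ with a vertex of odd degree. Let $\Phi_U$ be the part of $\Phi(a)$ indexed by multigraphs with all degrees even and with $U$ as the set of non-isolated vertices. Put $y_U=\|\Phi_U\|^2=\sum w^H/H!$, the sum being over these multigraphs. A random permutation fixes a given $s$-set with probability $\binom ds^{-1}$, so $\|\Pi\Phi_U\|^2\le y_U/\binom d{|U|}$. Different sizes of $U$ give orthogonal vectors. Hence
$$\|\Pi\Phi(a)\|^2\le1+\sum_{s\ge2}t_s,\qquad t_s=\Big(\frac sd\Big)^s\Big(\sum_{|U|=s}\sqrt{y_U}\Big)^2.\tag{A3}$$

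*Step 2: three star forests.* The edges of a multigraph counted in $y_U$ can be coloured with three colours so that every vertex of $U$ meets exactly two colours. Colour properly each component that is an odd cycle. In every other component, alternate two colours along an Euler tour, starting at a vertex of degree at least four if there is one. This is the argument of Bondy and Murty (1976, Lemma 6.1.1).

In each colour class, keep a minimal set of edges covering the same vertices. This is a star forest, that is, a vertex-disjoint union of stars each having at least one edge. Let $\psi(V)$ be the sum of $w^H$ over the star forests with vertex set $V$, with $\psi(\emptyset)=1$. Let $U_i$ be the set of vertices that miss colour $i$. The edges not kept form a multigraph $H'$ on $U$ with $H'!\le H!$, and $\sum_{H'}w^{H'}/H'!=e^{w(U)/2}$. Therefore
$$y_U\le e^{w(U)/2}\sum_{U=U_1\sqcup U_2\sqcup U_3}\psi(U_1\cup U_2)\,\psi(U_2\cup U_3)\,\psi(U_3\cup U_1).$$

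For $x>0$, define a symmetric matrix $M$, indexed by subsets of $[d]$, by
$$M_{V,V'}=\{(x/2)^{|V|+|V'|}\psi(V\cup V')\}^{1/2}$$
for disjoint $V,V'$, and $M_{V,V'}=0$ otherwise. Put $\bar w_s=\max_{|U|=s}w(U)$. Subadditivity of the square root gives
$$\sum_{|U|=s}\sqrt{y_U}\le e^{\bar w_s/4}(2/x)^s\operatorname{tr}M^3\le e^{\bar w_s/4}(2/x)^s\|M\|_{\rm F}^3.$$
A star forest is specified by its centres and a nonempty set of leaves for each centre. Thus
$$\|M\|_{\rm F}^2=\sum_Vx^{|V|}\psi(V)\le\prod_k\{1+x(e^{xw_k}-1)\}=:e^{\Psi(x)}.$$
It follows that, for every $x>0$,
$$t_s\le\Big(\frac{4s}{dx^2}\Big)^s\exp\{\bar w_s/2+3\Psi(x)\}.\tag{A4}$$

*Step 3: choice of $x$.* For $y\ge0$ we have $\ln\{1+x(e^y-1)\}\le2xy+y1\{y>1\}$. Let $h\le c_0\sqrt{dL}$ be the sum in (C4). For the indices with $w_k\le d^{1/5}$, use $y1\{y>1\}\le y^2$ and (C1). For the other indices, use either the same logarithmic inequality or $\sum_k x(e^{xw_k}-1)\le xe^{xh}$. This gives
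$$\Psi(x)\le3x^2d^{9/10}+\min\{xh,\ xe^{xh}\}.$$

If $s\ge d^{1/10}$, take $x^2=sd^{-9/10}$. Then $\Psi(x)\le s(3+c_0\sqrt L)$, and $\bar w_s\le c_0sL$ by (C3). For $c_0\le1/20$ and large $d$, (A4) yields $t_s\le d^{-s/20}$.

If $s<d^{1/10}$, then $\bar w_s\le s$ by (C2). Take $x^2=Ks/d$, where $K$ is a large constant and $c_0\sqrt K\le1/4$. For large $d$ we have $3x^2d^{9/10}\le s$. If $s\ge L$, then $xh\le s$. If $s<L$, then $xe^{xh}\le(KL/d)^{1/2}d^{1/4}\le1$. Thus $\Psi(x)\le2s$ and $t_s\le(4e^7/K)^s$.

Choosing first $K$, then $c_0$ and then $d$ makes the sum in (A3) at most $\delta$. ■

**Proof of Lemma 3.2:** Put $M=AA'$ and $T=\operatorname{tr}M$. Regard $A^{\otimes q}$ as a vector in $(\mathbb R^d)^{\otimes2q}$. Then $\mathrm ET^q=\|\mathrm EA^{\otimes q}\|^2\ge0$.

If $j_1+\cdots+j_p=q$, then $\prod_i\operatorname{tr}M^{j_i}=\langle A^{\otimes q},O A'^{\otimes q}\rangle$, where $O$ permutes the $2q$ tensor indices. Independence and the Cauchy–Schwarz inequality give
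$$\mathrm E\prod_i\operatorname{tr}M^{j_i}\le\mathrm ET^q.\tag{A5}$$
The quantity $\|M^n\|_{\rm F}^2$ has the same form with $q=2n$, except that one pair of indices is first contracted within each of the two tensors. A contraction has operator norm $\sqrt d$. Hence
$$\mathrm E\|M^n\|_{\rm F}^2\le d\,\mathrm ET^{2n}.\tag{A6}$$

All terms in the series for $\mathrm Ee^{100nT}$ are nonnegative. So, for $2n\le q\le6n$,
$$4^q\,\mathrm ET^q\le2\{4q/(100n)\}^q\le2e^{-2n}.$$
For each $j<2n$, choose an even $p$ with $2n\le jp\le6n$. Then (A5) and Markov's inequality give $\Pr(|\operatorname{tr}M^j|>4^{-j})\le2e^{-2n}$. For $j\ge2n$, Schur's inequality $\sum_i|\lambda_i(M)|^{2n}\le\|M^n\|_{\rm F}^2$ gives $|\operatorname{tr}M^j|\le\|M^n\|_{\rm F}^{j/n}$. By (A6), the probability that any such $j$ violates the condition in $\mathcal E$ is at most $2de^{-2n}$. This proves the second assertion.

On $\mathcal E$, the series $\sum_j z^j\operatorname{tr}M^j/j$ converges for $|z|<4$, so $\det(I_d-zM)$ has no zero there. For $0\le t\le1$, the symmetric matrix
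$$(I_d+tA)^{-1}+(I_d+tA')^{-1}-I_d=(I_d+tA)^{-1}(I_d-t^2M)(I_d+tA')^{-1}$$
is therefore nonsingular. It equals $I_d$ at $t=0$, so it is positive definite at $t=1$. Gaussian integration now gives $\mathrm E_0(\Lambda_A\Lambda_{A'})=\det(I_d-M)^{-n/2}$ on $\mathcal E$.

Define $p_j$ by the formal series
$$\det(I_d-zM)^{-n/4}=\exp\Big(\frac n4\sum_{j\ge1}\frac{z^j\operatorname{tr}M^j}j\Big)=\sum_{j\ge0}p_jz^j.$$
On $\mathcal E$, this function has modulus at most $2^{n/4}$ on $|z|=2$. Cauchy's estimate gives $\sum_{j>n}|p_j|\le2^{-3n/4}$.

The square $(\sum_{j\le n}p_j)^2$ is a polynomial in the traces with nonnegative coefficients. By (A5), its expectation does not decrease when each $\operatorname{tr}M^j$ is replaced by $T^j$. With $(x)_q$ denoting the rising factorial,
$$\mathrm E\Big(\sum_{j\le n}p_j\Big)^2\le\sum_{q\le2n}\frac{(n/2)_q}{q!}\mathrm ET^q\le\mathrm Ee^{100nT}\le1+\delta.$$
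The triangle inequality in $L^2$ proves the first assertion. ■

**Proof of Lemma 3.3:** *Step 1: ordering the variables.* Put $\omega=500c_0L$. We construct sets $[d]=U_0\supset U_1\supset\cdots\supset U_{t+1}=\emptyset$ with $|U_{p+1}|=\lfloor|U_p|/2\rfloor$ and $|U_t|=1$. Writing $D_p=U_p\setminus U_{p+1}$, we require
$$w(U_p)\le d^{-0.29}|U_p|,\qquad\sum_{\ell\in U_p}w_{k\ell}\le\omega\quad(k\in D_p).\tag{A7}$$

Suppose that $U=U_p$ has been chosen, with $|U|\ge2$ and $w(U)\le|U|$. Let $V$ be the set of $k\in U$ with $\sum_{\ell\in U}w_{k\ell}>\omega$. Then $|V|\le w(U)/\omega\le|U|/4$, and (C3) gives $w(V)\le w(U)/500$.

Delete $\lceil|U|/2\rceil$ uniformly chosen elements of $U\setminus V$, and call the remaining set $U'$. A pair not contained in $V$ survives with probability at most $|U'|/|U|$, and $|U'|/|U|\geq1/3$. So some choice satisfies
$$\frac{w(U')}{|U'|}\le\Big(1+\frac3{500}\Big)\frac{w(U)}{|U|}.$$
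Take this as $U_{p+1}$. The initial ratio is at most $d^{-0.3}$ by (C1), and $(1+3/500)^{\log_2d}\le d^{0.01}$. This proves (A7).

*Step 2: sequential likelihoods.* Let $h$ be uniform on the subgroup of $\mathcal G$ that preserves every $D_p$. Let $Z_1,\ldots,Z_d\in\mathbb R^n$ be the columns of a sample from $P_A$. We generate the columns $Y_1,\ldots,Y_d$ of the relabelled sample one at a time, taking the positions in $D_t$ first and those in $D_0$ last.

At step $i$, suppose the position lies in $D=D_p$, and put $U=U_p$. Let $W\subset D$ be the set of unused labels in $D$, so that $J=U\setminus W$ is the set of all labels used so far. Choose $a_i=(k,\varepsilon)$ uniformly from $W\times\{-1,1\}$, and set $Y_i=\varepsilon Z_k$.

Put $\Theta=A_{WJ}\Sigma_J^{-1}A_{JW}$. Given the earlier signed labels and columns, the law of $\varepsilon Z_k$ is $N_n(\varepsilon\mu_k,(1-\Theta_{kk})I_n)$, where $\mu_k=Z_J\Sigma_J^{-1}A_{Jk}$. For $a=(k,\varepsilon)$, let $\lambda_a$ be the density of this law with respect to $\gamma=N_n(0,I_n)$. Then $\Lambda_{A^h}=\prod_i\lambda_{a_i}(Y_i)$. Define
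$$K_{ab}=\int\lambda_a\lambda_b\,d\gamma,\qquad u_i=\operatorname*{ave}_{a,b}K_{ab},\qquad v_i=\operatorname*{ave}_{a,b}K_{ab}^2,$$
where $a$ and $b$ range over $W\times\{-1,1\}$. These quantities depend only on the past, and $v_i\ge u_i^2\ge1$. We claim that
$$\sum_i\mathrm E(u_i-1)\le nd^{-0.27},\qquad\sum_i\mathrm E(v_i-1)\le nd^{-0.27}+d^{0.44}/n.\tag{A8}$$

*Step 3: proof of (A8).* Let $a=(k,\varepsilon)$ and $b=(\ell,\varepsilon')$. Put $\theta=(\Theta_{kk}\Theta_{\ell\ell})^{1/2}$ and $\zeta=\varepsilon\varepsilon'\Theta_{k\ell}$. By (A7),
$$\Theta_{kk}\le\kappa^{-1}\sum_{\ell\in U}A_{k\ell}^2\le\frac{3c_0L}{\kappa n}.\tag{A9}$$
In particular $|\zeta|\le\theta\le1/10$. The integral $K_{ab}$ is a product over the $n$ observations of factors
$$(1-\theta^2)^{-1/2}\exp\Big\{\frac{2xy-\Theta_{\ell\ell}x^2-\Theta_{kk}y^2}{2(1-\theta^2)}\Big\},$$
where $x$ and $y$ are the corresponding coordinates of $\varepsilon\mu_k$ and $\varepsilon'\mu_\ell$. Given the labels, these pairs are independent and centred normal, with variances $\Theta_{kk},\Theta_{\ell\ell}$ and covariance $\zeta$. Gaussian integration gives, conditionally on the labels,
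$$\mathrm EK_{ab}=(1-\zeta)^{-n},\qquad\mathrm EK_{ab}^2=(1-\theta^2)^{-n/2}\{(1-2\zeta)^2-\theta^2\}^{-n/2}.$$

After averaging over the signs, these are at most $e^{n\zeta^2}\cosh(n\zeta)$ and $e^{Cn\theta^2}\cosh(2n\zeta)$, respectively. By (A9), a small $c_0$ ensures $e^{Cn\theta}\le d^{0.01}$. With $j=|W|$, it follows that
$$\mathrm E(u_i-1)\le Cd^{0.01}j^{-2}n^2\,\mathrm E\|\Theta\|_{\rm F}^2,$$
$$\mathrm E(v_i-1)\le Cd^{0.01}j^{-2}\,\mathrm E\{n^2\|\Theta\|_{\rm F}^2+n(\operatorname{tr}\Theta)^2\}.$$

The Schur complement $\Sigma_W-\Theta$ is positive semidefinite. Hence
$$\|\Theta\|_{\rm F}^2\le\operatorname{tr}(\Theta\Sigma_W)\le\operatorname{tr}\Theta+\|\Theta\|_{\rm F}F(W)^{1/2},$$
and so $\|\Theta\|_{\rm F}^2\le2\operatorname{tr}\Theta+F(W)$.

Put $\eta=d^{-0.29}/n$. By (A7), $F(U)/|D|\le\eta$. Since $W$ is a uniform $j$-subset of $D$, (A9) gives
$$\mathrm E\operatorname{tr}\Theta\le Cj\eta,\qquad\mathrm EF(W)\le j^2\eta/|D|,\qquad\mathrm E(\operatorname{tr}\Theta)^2\le C(j^2\eta^2+j\eta L/n).$$
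Sum over $j\le|D|$ and over the at most $CL$ sets $D_p$. The first sum in (A8) is at most $Cd^{0.01}n^2L^2\eta$. The bound for the second has the additional term $Cd^{0.01}(nd\eta^2+L^3\eta)$. This proves (A8).

*Step 4: the two assertions.* By the chain rule and convexity, the Kullback–Leibler divergence of the law of $(Y_i)$ from $P_0$ is at most
$$\sum_i\mathrm E\,\mathrm{KL}\big((\operatorname*{ave}_a\lambda_a)\gamma\,\big\|\,\gamma\big)\le\sum_i\mathrm E(u_i-1).$$
This is at most $d^{-0.02}$ when $n\le d^{1/4}$. Further averaging over $\mathcal G$ does not increase the divergence, so the first assertion follows.

For $n>d^{1/4}$, let $G_h$ be the set of samples with $\sum_i(v_i-1)\le n/2$. By (A8) and Markov's inequality, $\mathrm EP_{A^h}(G_h)\ge1-4d^{-0.06}$.

Take an independent copy $h'$ of $h$ and two independent null samples $Y,\tilde Y$. Primes will refer to $h'$ and tildes to $\tilde Y$. The expectation of $\{\mathrm E_0(\Lambda_{A^h}1_{G_h}\Lambda_{A^{h'}}1_{G_{h'}})\}^2$ equals
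$$\mathrm E\Big[1\{Y,\tilde Y\in G_h\cap G_{h'}\}\prod_i\xi_i\Big],\qquad\xi_i=\lambda_{a_i}(Y_i)\lambda'_{a'_i}(Y_i)\tilde\lambda_{a_i}(\tilde Y_i)\tilde\lambda'_{a'_i}(\tilde Y_i).\tag{A10}$$
By two applications of the Cauchy–Schwarz inequality, the conditional mean of $\xi_i$ given the past is
$$\big\langle\operatorname*{ave}_a\lambda_a\otimes\tilde\lambda_a,\ \operatorname*{ave}_a\lambda'_a\otimes\tilde\lambda'_a\big\rangle\le(v_i\tilde v_iv'_i\tilde v'_i)^{1/4}.$$
So the partial products of $\xi_i/(v_i\tilde v_iv'_i\tilde v'_i)^{1/4}$ form a nonnegative supermartingale. On the event in (A10), the product of the denominators is at most $e^{n/2}$. Hence (A10) is at most $e^{n/2}$.

The quantity (A10) is the squared $L^2(P_0\otimes P_0)$ norm of $\mathrm E_h\{(\Lambda_{A^h}1_{G_h})^{\otimes2}\}$. Averaging this function over the action of $\mathcal G$ does not increase its norm. We may therefore take $g=g_0h$ and $G=g_0G_h$, with $g_0$ independent of $h$ and uniform on $\mathcal G$. ■

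**Proof of Theorem 3.2:** Take $\delta=(1-\alpha-\beta)^2$, and choose $c_0$ small enough for Lemmas 3.1 and 3.3. We first show that
$$n\ge L^2\ \text{ and (C1)–(C4)}\quad\Longrightarrow\quad n^*(\Sigma)>n.\tag{A11}$$
It suffices to show that the total variation distance between $\bar P$ and $P_0$ is less than $1-\alpha-\beta$. For $n\le d^{1/4}$, this follows from Lemma 3.3 and Pinsker's inequality.

For $n>d^{1/4}$, put $\tilde\Lambda=\mathrm E(\Lambda_{A^g}1_G)$, with $(g,G)$ as in Lemma 3.3. Then $\tilde\Lambda\le d\bar P/dP_0$ and $\mathrm E_0\tilde\Lambda=1-o(1)$. By Lemma 3.1, we may apply Lemma 3.2 to $A^g$ and $A^{g'}$. Drop the truncation on $\mathcal E$, and use the Cauchy–Schwarz inequality on $\mathcal E^c$. Since $n\geq L^2$,
$$\mathrm E_0\tilde\Lambda^2\le\big(\sqrt{1+\delta}+2^{-3n/4}\big)^2+e^{n/4}\{2(d+2n)e^{-2n}\}^{1/2}=1+\delta+o(1).$$
The total variation distance is therefore at most $\sqrt\delta/2+o(1)$. This proves (A11).

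Let $c_1=c_0/400$ and $n=\lfloor c_1N_i/R_i\rfloor$, for $i=1$ or $2$. If $n<L^2$, the required bound is immediate. Otherwise it remains to verify (C1)–(C4).

For $i=1$, the definition of $N_1$ gives
$$nF\le c_1(dL)^{2/3}=c_1s_0L,\qquad nr_k\le c_1d^{1/6}L^{7/6},\qquad n\rho_{\max}^2\le CL/R_1.$$
So (C1) and (C2) hold, and the sum in (C4) is empty. If $|U|=s\le s_0$, then $nF(U)\le c_1b_s/R_1\le2c_1sL$, because $(s_0/L)^{1/2}=R_1$. If $s>s_0$, then $nF(U)\le nF\le c_1sL$. This gives (C3).

For $i=2$, we have $nF\le c_1\sqrt{dL}$ and $n\rho_{\max}^2\le c_1L^{3/2}d^{-1/2}$. These imply (C1), (C2) and (C4). Finally,
$$nF(U)\le(nF\cdot|U|^2n\rho_{\max}^2)^{1/2}\le c_1|U|L,$$
which gives (C3). ■

**Proof of Theorem 3.3:** The upper bound follows from Theorems 3.1 and 3.2. The lower bound follows from (4), which we now prove.

Let $s=\lfloor s_0\rfloor$ and $\rho^2=f/\{s(s-1)\}$. Choose a uniform $s$-subset of $[d]$. Give the pairs inside it independent correlations $\pm\rho$ with equal probabilities, and give all other pairs correlation zero. Every resulting matrix has $F=f$ and $\|A\|_{\rm op}\le1/2$, so $\Sigma\in\mathcal C$. Lemma 2.1 gives the bound on $n^*(\Sigma)$.

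Let $A'$ be an independent copy of $A$, and let $n=\lfloor c_2d/f\rfloor$. The trace norm of $AA'$ is at most $f\le1/4$, so the event $\mathcal E$ of Lemma 3.2 always holds. Let $J$ be the size of the intersection of the two subsets. Given $J$, the variable $\operatorname{tr}(AA')$ is $2\rho^2$ times a sum of $\binom J2$ independent signs. Hence
$$\mathrm E\exp\{100n\operatorname{tr}(AA')\}\le\mathrm Ee^{bJ^2},\qquad b=(100n\rho^2)^2\le c_3L/s,$$
where $c_3\le Cc_2^2$ can be made as small as we wish.

Put $\lambda=s^2/d$. Then $\lambda\to\infty$, $b\lambda^2\le c_3$ and $\Pr(J=j)\le(e\lambda/j)^j$. If $c_3\le1/10$, the inequality $bj\le\frac12\ln\{j/(e\lambda)\}$ holds at $j=e^2\lambda$ and at $j=s$. By concavity, it holds between these values. Therefore
$$\mathrm Ee^{bJ^2}\le\exp(c_3e^4)+\sum_{j\ge e^2\lambda}e^{-j/2}=\exp(c_3e^4)+o(1).$$

For small $c_2$, Lemma 3.2 shows that the total variation distance between $\mathrm EP_A$ and $P_0$ is less than $1-\alpha-\beta$. So $\phi_n$ has power less than $1-\beta$ at one of these matrices. For that matrix, $n(\phi,\Sigma)\geq n+1>c_2d/f$. ■

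**Proof of Theorem 4.1:** *Upper bound.* By Theorem 3.2, it suffices to show that $n(\phi^{MS},\Sigma)\le C\max\{N_2,L\}$.

By Lemma A.1, the critical value for $\max|\tau_{k\ell}|$ is at most $C\sqrt{L/n}$. It is exceeded with probability at least $1-\beta$ when $n\ge CL/\rho_{\max}^2$. It remains to treat the case $\rho_{\max}\le1/6$ and $n\ge C_1\max(d/F,1)$, with $C_1$ large.

For a pair $p=\{i,j\}$ of observations, put $\sigma_p=\sigma_{ij}=\operatorname{sign}(\boldsymbol x_i-\boldsymbol x_j)$, in either order. Then
$$\sum_{k\ne\ell}\tau_{k\ell}^2=\binom n2^{-2}\sum_{p,p'}\big(\langle\sigma_p,\sigma_{p'}\rangle^2-d\big).$$
The terms with $p=p'$ are constant. The terms with $p\cap p'=\emptyset$ contribute $\gamma_n\bar Q$, where $\gamma_n=\binom{n-2}2/\binom n2\ge1/6$ and $\bar Q$ is the average of $Q([d])$ over all orderings of the sample.

Each triple $\{i,j,l\}$ of observations gives three inner products $\langle\sigma_{ij},\sigma_{il}\rangle$, one for each choice of the shared index. They add up to $d$. The sum of their squares is thus $d^2/3$ plus the sum of their squared deviations from $d/3$. So the terms with $|p\cap p'|=1$ contribute a constant plus a variable $V\ge0$. Under $H_0$, each inner product has mean $d/3$ and variance at most $d$, which gives $\mathrm E_0V\le4d/n$. Since $\mathrm E_0\bar Q=0$, every sample satisfies
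$$\sum_{k\ne\ell}(\tau_{k\ell}^2-\omega_1)\ge\gamma_n\bar Q-4d/n.$$

By Chebyshev's inequality, the critical value for the left side is at most $Cd/n$. Under the alternative, $\bar Q$ has the same mean as $Q([d])$ and no larger variance. By (A1) and (A2), $\bar Q\ge cF$ with probability at least $1-\beta$. The test then rejects if $C_1$ is large.

*Lower bound.* Fix $d$, put $N=\binom d2$, and let $n\to\infty$. Let $\Sigma_n$ have $\rho_{1\ell}=h/\sqrt n$ for $\ell\ge2$ and all other correlations zero. Here $h$ is a small constant, and $\Sigma_n\in\mathcal C$ for large $n$. The Hájek projection and the central limit theorem for bounded triangular arrays give
$$\tfrac32\sqrt n\,(\tau_{k\ell})_{k<\ell}\ \xrightarrow{d}\ N_N(\theta,I_N).$$
Under $\Sigma_n$, the vector $\theta$ has $d-1$ entries equal to $3h/\pi$ and the rest zero. Under $H_0$, it is zero.

The expectations of nondecreasing $[0,1]$-valued functions of the absolute values converge uniformly over all such functions. To see this, cut each axis into $K$ intervals of equal limiting probability. Any such function lies between two functions that are constant on the resulting cells and whose limiting expectations differ by at most $N/K$, by telescoping along the diagonals of the grid. The finitely many cell probabilities converge, and $K$ is arbitrary.

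In the limit model, the power of a pattern-blind rule is unchanged if the $N$ entries of $\theta$ are randomly permuted and given random signs. Let $J$ be the size of the intersection of two independent uniform $(d-1)$-subsets of $N$ points. Its moment generating function is bounded by the binomial one (Hoeffding 1963), and $\mathrm EJ\le2$. The $\chi^2$-divergence of the mixture from $N_N(0,I_N)$ is therefore
$$\mathrm E\{\cosh(9h^2/\pi^2)\}^J-1\le\exp\big[2\{\cosh(9h^2/\pi^2)-1\}\big]-1.$$
For small $h=h(\alpha,\beta)$, it follows that $n(\phi,\Sigma_n)>n$ for all large $n$.

On the other hand, $\phi^B$ is invariant under $\mathcal G$, and $r_1=(d-1)h^2/n$. Theorem 3.1 gives $\max\{n^*(\Sigma_n),L^2\}\le Cn(L/d)^{1/2}$ for large $n$. Hence $\mathcal R(\phi)\ge cR_2$. ■

**Proof of Theorem 4.2:** We may assume $\epsilon<1/2$. Suppose that $\mathcal R(\phi)<d^{1/2-\epsilon}$ for infinitely many $d$. Put $K=\lceil d^{1/2-\epsilon/4}\rceil$. Given a graph on $2d$ vertices, take the $d\times d$ adjacency matrix between its two halves.

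Let $\nu=1/(10\sqrt L)$, and let $p_\nu$ be the $N(\nu,1)$ density. Let $\tilde p$ be $p_\nu$ conditioned on the set $\{p_\nu\le3p_0/2\}$. This set has probability $1-O(d^{-3})$ under $p_\nu$, so $\tilde p\le2p_0$. Replace each edge by an independent draw from $\tilde p$, and each non-edge by a draw from $2p_0-\tilde p$. Call the resulting matrix $Y$.

Independently draw a Haar orthogonal matrix $O$, a standard normal matrix $Z'$, and $\chi\ge0$ with $\chi^2\sim\chi^2_d$. Put
$$t=\min\{1,\chi/(2\sqrt d)\},\qquad X=tOY+\sqrt{1-t^2}\,Z'.$$
These steps take polynomial time. We regard the rows of $X$ as $n=d$ observations. Without a planted clique they are i.i.d. $N_d(0,I_d)$, so $\phi_d$ rejects with probability at most $\alpha$.

A planted $K$-clique meets the rows in a set $V$ and the columns in a set $U$. Both have size in $[K/3,K]$ with probability $1-o(1)$. Condition on such sets. Up to $o(1)$ in total variation, $Y$ is $\nu1_V1_U^\top$ plus standard normal noise. The vector $\chi O1_V/|V|^{1/2}$ is standard normal, and $\chi\le2\sqrt d$ with probability $1-o(1)$. So, up to $o(1)$ in total variation, the rows of $X$ are i.i.d. $N_d(0,I_d+b1_U1_U^\top)$, where $b=\nu^2|V|/(4d)$.

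This law has a Gaussian copula $\Sigma\in\mathcal C$, with $A$ supported on $U$ and $F\asymp K^4/(dL)^2=o(1)$. By Lemma 2.1, $n^*(\Sigma)\le Cd^2L^3/K^3$. Hence
$$n(\phi,\Sigma)\le d^{1/2-\epsilon}\cdot Cd^{1/2+3\epsilon/4}L^3\le d$$
for large $d$ in the subsequence. So $\phi_d$ rejects with probability at least $1-\beta-o(1)$. Since $\alpha+\beta<1$, this contradicts the planted clique hypothesis. ■
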